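# Random Scans without Condition Numbers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Selection probabilities for a Gibbs sampler are usually designed either by optimising a bound built from worst-case curvature, or by treating the target as if it were Gaussian. The first approach says nothing when the curvature degenerates, and the second has been a heuristic. We prove that the heuristic is correct, up to polylogarithmic factors, for two large families of targets. If the potential is a sum of convex polynomials of bounded degree in arbitrary linear predictors, then the spectral gap of *every* random scan is comparable to that of the Gaussian with the same covariance. No condition is placed on the coefficients, the design or the data. The same holds for logistic regression and logistic mixed models whose linear predictors have bounded posterior means and variances. As a consequence, pairwise models of either kind admit, on every graph, a scan with nearly linear relaxation cost. The main tool is a covariance inequality in which the smallest curvature of each term is replaced by a quantile of order $1/\log d$.

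## 1. Introduction

A random-scan Gibbs sampler repeatedly chooses a block of variables and redraws it from its conditional distribution. The choice of blocks and of their probabilities can change the cost of sampling by a power of the dimension. To make this choice well, one needs a tractable quantity which is comparable to the true convergence rate.

Building on Ascolani, Lavenant and Zanella [2], Power [20] bounds the rate of a non-uniform scan from below by a selection-adapted convexity constant $\lambda^\star_\theta$. This constant compares the smallest curvature of the potential with its largest blockwise curvature, each taken over the whole space. It vanishes for logistic regression with a flat prior, and it is undefined for a quartic interaction. As noted in [20], maximising it optimises a bound, which need not reflect the actual rate.

Chimisov, Łatuszyński and Roberts [9] instead maximise the *pseudo-spectral gap*, which is the gap the scan would have on a Gaussian target with the same covariance. They motivate this by the Bernstein–von Mises theorem and support it by experiments. Our main contribution is to prove that the pseudo-spectral gap is comparable to the true gap, for all scans at once, in polynomial and logistic models. The comparison is non-asymptotic and does not require the target to be close to Gaussian.

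Restricting the usual curvature bounds to a set of high probability does not give this. For the chain $U(x)=\sum_{i=1}^d(x_i-x_{i-1})^4$ with $x_0=0$, the smallest increment is typically of order $1/d$. At a *typical* point, the Hessian is therefore about $d^2$ times smaller than its mean in some direction. We show that it suffices for each term, separately, to be curved on most of the mass.

The closest earlier covariance estimate is the quantile Brascamp–Lieb inequality of Magazinov and Peled [18]. It uses a quantile of the inverse of the full Hessian, and they apply it to degenerate gradient fields on discrete tori. Veysseire [21] similarly averages the smallest eigenvalue of the full curvature. Bounds for Gibbs samplers in terms of an assumed Poincaré constant appear in [13] and, for convex bodies, in [16]. Our application to graphs is a form of multigrid Monte Carlo [12], for which [14] gives a grid-independent theory in the Gaussian case.

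Section 2 introduces the models and the Gaussian rate. Section 3 states the results and shows that they fail for general log-concave targets. Section 4 applies them to scan design. Section 5 contains the main proofs, and Section 6 discusses limitations.

## 2. Random scans and their Gaussian surrogates

### 2.1. Target distributions

Let $\pi(\mathrm dx)=e^{-U(x)}\mathrm dx$ be a probability measure on $\mathbb R^d$, with $U\in C^2$ convex. Write $\Sigma$ for its covariance, $\mathbf E$ for expectation under $\pi$, and $\|\cdot\|_2$ for the norm of $L^2(\pi)$.

**Assumption P.** The potential is $U(x)=\sum_{j=1}^N V_j(\langle a_j,x\rangle)$, with $a_j\ne0$ and $V_j\in C^2(\mathbb R)$ convex. There are $\kappa,k\ge1$ such that, for every $j$, every bounded interval $I$ and every Borel set $A\subset I$ of positive length,
$$
\sup_I V_j''\le\kappa\left(\frac{|I|}{|A|}\right)^{k}\sup_A V_j''. \tag{2.1}
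$$

By the Remez inequality [7], every convex polynomial of degree at most $k+2$ satisfies (2.1) with $\kappa=4^k$. So does $c|t-y|^p$ for $c>0$ and $2\le p\le k+2$. Any $V$ with $\sup V''\le\kappa\inf V''$ also qualifies. Condition (2.1) is unchanged by shifting, rescaling or reweighting a term, so it does not constrain the conditioning of $U$.

Let $\bar t_j$ and $\sigma_j$ be the mean and standard deviation of $\langle a_j,X\rangle$ under $\pi$, and define
$$
w_j:=\sup_{|t-\bar t_j|\le\sigma_j}V_j''(t),\qquad \mathbf Q_{\mathrm P}:=\sum_{j=1}^N w_ja_ja_j^{\mathsf T}.
$$
This matrix is positive definite, since otherwise $U$ would be affine along some direction. In particular $N\ge d$. Throughout, $C$ denotes a constant depending only on $\kappa$ and $k$, whose value may change between occurrences.

**Assumption L.** The potential is
$$
U(x)=\tfrac12x^{\mathsf T}\mathbf Q_0x-\langle b,x\rangle+\sum_j n_j\log\left(1+e^{t_j}\right)+\text{const},\qquad t_j=\langle a_j,x\rangle+o_j,
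$$
with $\mathbf Q_0\succeq0$ and $n_j>0$. For every $j$, $|\mathbf Et_j|\le B$ and $\operatorname{Var}_\pi(t_j)\le S^2$.

This covers binomial regression and mixed models with fixed variance components, under Gaussian or flat priors. With a proper Gaussian prior, $S$ may be taken to be the largest prior standard deviation of a predictor [8]. Put
$$
\mathbf Q_{\mathrm L}:=\mathbf Q_0+\tfrac14\sum_jn_ja_ja_j^{\mathsf T}.
$$

### 2.2. Scans

A *scan* $\theta$ consists of linear subspaces $E_1,\dots,E_M$ of $\mathbb R^d$ and probabilities $\theta_1,\dots,\theta_M$. The kernel $P_m$ redraws $x$ from $\pi$ conditioned on $x+E_m$, and $P^\theta:=\sum_m\theta_mP_m$. This includes disjoint blocks, overlapping blocks and mixtures of linear parameterisations. The spectral gap is
$$
\operatorname{Gap}(P^\theta):=\inf_f\frac{\sum_m\theta_m\|f-P_mf\|_2^2}{\operatorname{Var}_\pi f}.
$$

**Definition 1** (Gaussian rate). Let the columns of $\mathbf B_m$ be a basis of $E_m$. For $\mathbf Q\succ0$, let $\gamma_\theta(\mathbf Q)$ be the largest $\gamma\ge0$ such that
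$$
\sum_m\theta_m\mathbf B_m(\mathbf B_m^{\mathsf T}\mathbf Q\mathbf B_m)^{-1}\mathbf B_m^{\mathsf T}\succeq\gamma\,\mathbf Q^{-1}.
$$

For coordinate blocks, $\gamma_\theta(\mathbf Q)$ is the gap for the Gaussian with precision $\mathbf Q$ [1, 9], and it equals $\lambda_\theta^\star$ after block whitening [20]. The pseudo-spectral gap is $\gamma_\theta(\Sigma^{-1})$. The definition gives at once that
$$
\mathbf Q\preceq c\,\mathbf Q'\preceq K\mathbf Q\ \text{ for some }c>0\quad\Longrightarrow\quad K^{-1}\gamma_\theta(\mathbf Q)\le\gamma_\theta(\mathbf Q')\le K\gamma_\theta(\mathbf Q). \tag{2.2}
$$

Both the gap and the Gaussian rate are invariant under linear changes of coordinates. In coordinates where $\mathbf Q=\mathbf I$, the Gaussian rate is the smallest eigenvalue of
$$
\mathbf G:=\sum_m\theta_m\Pi_m,
$$
where $\Pi_m$ is the orthogonal projection onto $E_m$.

### 2.3. Facts about log-concave measures

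Let $\nu\propto e^{-W}$ be a probability measure on $\mathbb R^d$ with $W\in C^2$ convex. We use the following known results.

**(F1)** The best constant $C_P$ in $\operatorname{Var}_\nu f\le C_P\int|\nabla f|^2\mathrm d\nu$ satisfies $C_P\le\psi_d\|\operatorname{Cov}\nu\|_{\mathrm{op}}$, where $1\le\psi_d\le C_0\log(ed)$ and $C_0$ is universal (Klartag [15]). We set
$$
\delta:=\frac1{8\psi_d}.
$$

**(F2)** A linear functional with mean $0$ and variance $1$ has density at most $1$, and exceeds $r$ in modulus with probability at most $e^{1-r}$ [17].

**(F3)** If $\nabla^2W$ has polynomial growth, then $(\operatorname{Cov}\nu)^{-1}\preceq\int\nabla^2W\,\mathrm d\nu$. This is the Cramér–Rao inequality.

**(F4)** Let $\mathcal Lu=\Delta u-\langle\nabla W,\nabla u\rangle$. The functions $\mathcal Lu$ with $u\in C_c^\infty$ are dense among the centred functions in $L^2(\nu)$ [11], and Bochner's identity holds:
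$$
\int(\mathcal Lu)^2\mathrm d\nu=\int\left(\|\nabla^2u\|_{\mathrm{HS}}^2+\langle\nabla u,\nabla^2W\,\nabla u\rangle\right)\mathrm d\nu .
$$

**(F5)** Say that $\nu$ satisfies $\mathrm{LSI}(c)$ if $\mathsf{KL}(\mu\mid\nu)\le\frac c2\mathsf I(\mu\mid\nu)$ for all $\mu$, where $\mathsf I$ is the relative Fisher information. If $\nabla^2W\succeq s\mathbf I$, then $\mathrm{LSI}(1/s)$ holds [4]. The inequality $\mathrm{LSI}(c)$ implies $W_2^2(\mu,\nu)\le2c\,\mathsf{KL}(\mu\mid\nu)$, and convexity alone gives $\mathsf{KL}(\mu\mid\nu)\le W_2(\mu,\nu)\sqrt{\mathsf I(\mu\mid\nu)}$ [19].

## 3. Main results

The first result determines the rate of every scan for polynomial models.

**Theorem 2** (Polynomial models). *Suppose that Assumption P holds.*

*(a) The covariance satisfies $C^{-1}\mathbf Q_{\mathrm P}^{-1}\preceq\Sigma\preceq C\log^C(ed)\,\mathbf Q_{\mathrm P}^{-1}$.*

*(b) For every scan,*
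$$
\frac{\gamma_\theta(\Sigma^{-1})}{C\log^C(eN)}\le\operatorname{Gap}(P^\theta)\le\gamma_\theta(\Sigma^{-1}).
$$

*(c) Let $0<\eta\le1/2$. Modifying each $V_j$ in its tails gives a target $\tilde\pi$ within total variation distance $\eta$ of $\pi$, whose Gibbs kernels satisfy, for every scan and every initial law $\mu$,*
$$
\mathsf{KL}(\mu\tilde P^\theta\mid\tilde\pi)\le\left(1-\frac{\gamma_\theta(\Sigma^{-1})}{C\log^C(eN/\eta)}\right)\mathsf{KL}(\mu\mid\tilde\pi).
$$

By (a) and (2.2), $\gamma_\theta(\mathbf Q_{\mathrm P})$ may replace $\gamma_\theta(\Sigma^{-1})$ at the price of another polylogarithmic factor. For logistic models, the surrogate can be read directly from the design.

**Theorem 3** (Logistic models). *Suppose that Assumption L holds, and set $K:=e^B(8e\psi_d)^S$. Then $\mathbf Q_{\mathrm L}^{-1}\preceq\Sigma\preceq2K\mathbf Q_{\mathrm L}^{-1}$ and, for every scan,*
$$
\frac{\gamma_\theta(\mathbf Q_{\mathrm L})}{4K\psi_d}\le\operatorname{Gap}(P^\theta)\le\gamma_\theta(\Sigma^{-1})\le2K\gamma_\theta(\mathbf Q_{\mathrm L}).
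$$

The number of observations, the design and the prior enter these constants only through $B$ and $S$. Both theorems rest on the following inequality.

**Theorem 4** (Termwise quantiles of curvature). *Let $U=\sum_jU_j$ be a finite sum of convex $C^2$ functions. Suppose that the matrices $\mathbf W_j\succeq0$ satisfy*
$$
\pi\left(\nabla^2U_j\succeq\mathbf W_j\right)\ge1-\delta\qquad\text{for each }j,
$$
*and that $\mathbf W:=\sum_j\mathbf W_j$ is positive definite. Then $\Sigma\preceq2\mathbf W^{-1}$.*

The level $\delta$ does not depend on the number of terms. The theorem therefore applies even when, at nearly every point, many terms violate their curvature bounds.

### 3.1. The elementary comparison and its limits

**Proposition 5.** *For every target with finite, positive definite covariance, $\operatorname{Gap}(P^\theta)\le\gamma_\theta(\Sigma^{-1})$. If $d$ is a power of two, there is a log-concave target for which the uniform coordinate scan has $\gamma_\theta(\Sigma^{-1})=1/d$ and $\operatorname{Gap}(P^\theta)\le8/d^2$.*

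*Proof.* Assume that $\pi$ is centred and $\Sigma=\mathbf I$, and let $f(x)=\langle\xi,x\rangle$. The function $\langle\xi,(\mathbf I-\Pi_m)x\rangle$ is constant on each set $x+E_m$, and $P_m$ is the orthogonal projection onto such functions. Hence $\|f-P_mf\|_2^2\le|\Pi_m\xi|^2$. Averaging over $m$ and minimising over unit vectors $\xi$ proves the first claim.

For the second, take the uniform law on $[-1,1]^d$, rotated by a normalised Hadamard matrix. Then $\Sigma=\mathbf I/3$. The distance to the boundary along a coordinate direction is $2\sqrt d$ times the minimum of $d$ independent uniform variables on $[0,1]$, so its second moment is at most $8/d$. Thus $\mathbf E\operatorname{Var}(X_1\mid X_{-1})\le8/(3d)$, and the test function $x_1$ gives the bound. ∎

The cube is a limit of the potentials $\sum_jt_j^{2p}$ as $p\to\infty$, and also of logistic potentials with growing slopes. The same test function therefore shows that the dependence on $(\kappa,k)$ in Theorem 2, and on $(B,S)$ in Theorem 3, cannot be removed.

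## 4. Scan design and statistical examples

### 4.1. Gaussian scan optimisation

If update $m$ has cost $\mathrm{cost}_m>0$, define the *relaxation cost*
$$
\mathsf{Work}(\theta):=\frac{\sum_m\theta_m\mathrm{cost}_m}{\operatorname{Gap}(P^\theta)} .
$$

**Corollary 6** (Gaussian design is nearly optimal). *Let $\hat\theta$ maximise $\gamma_\theta(\Sigma^{-1})/\sum_m\theta_m\mathrm{cost}_m$ over any family of scans. Then $\mathsf{Work}(\hat\theta)$ exceeds the infimum of $\mathsf{Work}$ over that family by a factor of at most $C\log^C(eN)$ under Assumption P, and at most $8K^2\psi_d$ under Assumption L.*

*Proof.* Apply the lower bound on the gap to $\hat\theta$ and the upper bound to each competitor. ∎

For coordinate blocks with equal costs, $\hat\theta$ is the scan sought by the adaptive algorithm of [9], and it solves the convex programme of [20]. In the models above, any polynomial gain which that programme predicts is thus a gain in the true spectral gap.

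### 4.2. Pairwise models

Call a model *pairwise* if its potential is a sum of $N$ terms, including prior terms, each of which is a function of some $x_i$ or some $x_i\pm x_{i'}$. Then $\mathbf Q_{\mathrm P}$ or $\mathbf Q_{\mathrm L}$ is diagonally dominant.

Examples under Assumption P include anharmonic crystals, $p$-Laplacian priors with $p\ge2$, and convex $\phi^4$ fields with arbitrary external field. Examples under Assumption L include the Bradley–Terry and Rasch models. The crossed model with predictor $\beta+u_i+v_{i'}$ is pairwise in the variables $\beta$, $\beta+u_i$ and $v_{i'}$.

Let $c_i\ge1$ count the terms involving $x_i$, so that $\bar c:=\sum_ic_i\le2N$. We charge an update along a line $\mathbb Rv$ the amount
$$
\mathrm{cost}(v):=\sum_{i:\,v_i\ne0}c_i,
$$
which bounds the number of terms in its one-dimensional conditional density. Coordinate scans can be very expensive: for the Gaussian chain, all of them have relaxation cost at least of order $d^3$.

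**Theorem 7** (Nearly linear cost on every graph). *Every pairwise model satisfying Assumption P has a scan over lines with*
$$
\mathsf{Work}(\theta)\le CN\log^C(eN).
$$
*Run on $\tilde\pi$ from an initial law $\mu$, this scan comes within total variation distance $2\eta$ of $\pi$ at expected cost $CN\log^C(eN/\eta)\log(2+\mathsf{KL}(\mu\mid\tilde\pi))$.*

*Every pairwise model satisfying Assumption L has a scan over lines, depending only on $\mathbf Q_{\mathrm L}$ and the $c_i$, with $\mathsf{Work}(\theta)\le48K\psi_dN\log_2(d+1)$.*

Theorems 2 and 3, together with (2.2) and Pinsker's inequality, reduce this to the next lemma. Its proof replaces the hat functions of multigrid [12] by slices of the heat kernel, using the dyadic truncation familiar from Sobolev inequalities [3].

**Lemma 8** (A heat-kernel scan). *If $\mathbf Q\succ0$ is diagonally dominant, then some scan over lines satisfies*
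$$
\sum_m\theta_m\mathrm{cost}(v_m)\le6\bar c\log_2(d+1)\,\gamma_\theta(\mathbf Q).
$$

*Proof.* The quadratic form of $\mathbf Q$ is a non-negative combination of the squares $x_i^2$ and $(x_i\pm x_{i'})^2$. Let $\varphi$ be odd and non-decreasing, acting coordinatewise. Comparing term by term gives $\varphi(p)^{\mathsf T}\mathbf Qp\ge0$. If $\varphi$ is also $1$-Lipschitz, the same comparison gives
$$
\varphi(p)^{\mathsf T}\mathbf Q\varphi(p)\le\varphi(p)^{\mathsf T}\mathbf Qp. \tag{4.1}
$$

Let $\mathbf D=\mathsf{diag}(c_i)$, and let $p^i(t)$ solve $\mathbf D\dot p=-\mathbf Qp$ with $p^i(0)=\mathbf e_i/c_i$. Diagonalising $\mathbf D^{-1/2}\mathbf Q\mathbf D^{-1/2}$ shows that
$$
\mathbf Q^{-1}=2\sum_ic_i\int_0^\infty p^i(t)p^i(t)^{\mathsf T}\mathrm dt. \tag{4.2}
$$
For continuous $\varphi$,
$$
\frac{\mathrm d}{\mathrm dt}\sum_yc_y\int_0^{p_y}\varphi=-\varphi(p)^{\mathsf T}\mathbf Qp\le0.
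$$
Letting $\varphi$ approach the sign function gives $\sum_yc_y|p^i_y|\le1$. Integrating in time gives
$$
\int_0^\infty\varphi(p^i)^{\mathsf T}\mathbf Qp^i\,\mathrm dt\le\varphi(1/c_i). \tag{4.3}
$$

For $n\ge0$, put $\tau_n=(2^n-1)/\bar c$ and $h_n=2^n/\bar c$, and define
$$
\varphi_n(s)=\operatorname{sgn}(s)\min\{(|s|-\tau_n)_+,h_n\}.
$$
Then $p=p^i(t)$ is the sum of the slices $v_n=\varphi_n(p)$; zero slices are omitted below. Since $\sum_{n:\tau_n<s}h_n\le2s+1/\bar c$, we have $\sum_nh_n\mathrm{cost}(v_n)\le3$. The Cauchy–Schwarz inequality then yields
$$
pp^{\mathsf T}\preceq3\sum_n\frac{v_nv_n^{\mathsf T}}{h_n\mathrm{cost}(v_n)} .
$$

Define a measure on directions by
$$
\zeta:=6\sum_ic_i\int_0^\infty\sum_n\frac{v_n^{\mathsf T}\mathbf Qv_n}{h_n\mathrm{cost}(v_n)}\,\delta_{v_n}\,\mathrm dt,
$$
where $\delta_v$ is the point mass at $v$. By (4.2), $\int vv^{\mathsf T}/(v^{\mathsf T}\mathbf Qv)\,\mathrm d\zeta\succeq\mathbf Q^{-1}$.

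The function $\varphi=\sum_n\varphi_n/h_n$ interpolates $\log_2(1+\bar cs)$ linearly at the points $\tau_n$, so it lies below this concave function for $s\ge0$. By (4.1), (4.3) and Jensen's inequality,
$$
\int\mathrm{cost}\,\mathrm d\zeta\le6\sum_ic_i\log_2(1+\bar c/c_i)\le6\bar c\log_2(d+1).
$$
Normalising $\zeta$ gives the required distribution over lines. By Carathéodory's theorem, it may be replaced by a finitely supported one with the same two integrals. ∎

## 5. Proofs

### 5.1. The common covariance estimate

As in [11, 15], we apply the Poincaré inequality to the gradient inside Bochner's identity. The new point is that the Poincaré constant appears with the small coefficient $\delta$, so that (F1) can absorb it.

*Proof of Theorem 4.* Choose coordinates with $\mathbf W=\mathbf I$, and write $|v|_j^2=v^{\mathsf T}\mathbf W_jv$. Fix $u\in C_c^\infty$, and set $b=\mathbf E\nabla u$ and $g=\nabla u-b$. Let $A_j=\{\nabla^2U_j\succeq\mathbf W_j\}$. Since $\mathbf Eg=0$,
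$$
\pi(A_j)\,b=\mathbf E[\mathbf 1_{A_j}\nabla u]+\mathbf E[\mathbf 1_{A_j^c}\,g].
$$
The Cauchy–Schwarz inequality and the convexity of $U_j$ give
$$
(1-\delta)|b|_j\le\left(\mathbf E\langle\nabla u,\nabla^2U_j\nabla u\rangle\right)^{1/2}+\left(\delta\,\mathbf E|g|_j^2\right)^{1/2}.
$$

Take the Euclidean norm over $j$, and use $\mathbf E|g|^2\le C_P\mathbf E\|\nabla^2u\|^2_{\mathrm{HS}}$. By (F4),
$$
\begin{aligned}
(1-\delta)|b|&\le\left(\mathbf E\langle\nabla u,\nabla^2U\nabla u\rangle\right)^{1/2}+\left(\delta C_P\,\mathbf E\|\nabla^2u\|_{\mathrm{HS}}^2\right)^{1/2}\\
&\le(1+\delta C_P)^{1/2}\|\mathcal Lu\|_2 .
\end{aligned}
$$

For a unit vector $\xi$, integration by parts gives $-\mathbf E[\langle\xi,X\rangle\mathcal Lu]=\langle\xi,b\rangle$. The density statement in (F4) therefore yields
$$
(1-\delta)^2\,\xi^{\mathsf T}\Sigma\xi\le1+\delta C_P.
$$
By (F1), $\delta C_P\le\|\Sigma\|_{\mathrm{op}}/8$ and $\delta\le1/8$. Hence $\frac{41}{64}\|\Sigma\|_{\mathrm{op}}\le1$. ∎

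### 5.2. From the Poincaré inequality to the Gibbs sampler

The next lemma is in the spirit of [16]. It allows the Hessian to be unbounded.

**Lemma 9.** *Suppose that*
$$
\mathbf E\left[g^2\|\nabla^2U\|_{\mathrm{op}}\right]\le\Gamma\,\mathbf E\left[g^2+|\nabla g|^2\right]\qquad\text{for all }g\in C_c^\infty. \tag{5.1}
$$
*Then $\operatorname{Gap}(P^\theta)\ge\gamma_\theta(\mathbf I)/(1+\Gamma+\Gamma C_P)$ for every scan.*

*Proof.* We may assume that $\gamma:=\gamma_\theta(\mathbf I)>0$. For $u\in C_c^\infty$, put
$$
\mathcal L_mu=\operatorname{tr}(\Pi_m\nabla^2u)-\langle\nabla U,\Pi_m\nabla u\rangle,\qquad\mathcal L_\theta=\sum_m\theta_m\mathcal L_m.
$$
Integration by parts on each fibre $x+E_m$ gives $P_m\mathcal L_mu=0$. Bochner's identity on the fibres gives
$$
\|\mathcal L_mu\|_2^2=\mathbf E\|\Pi_m\nabla^2u\,\Pi_m\|_{\mathrm{HS}}^2+\mathbf E\langle\Pi_m\nabla u,\nabla^2U\,\Pi_m\nabla u\rangle .
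$$
Apply (5.1) to each component of $\Pi_m\nabla u$, and average over $m$:
$$
\sum_m\theta_m\|\mathcal L_mu\|_2^2\le(1+\Gamma)\,\mathbf E\operatorname{tr}\left(\mathbf G(\nabla^2u)^2\right)+\Gamma\,\mathbf E\langle\nabla u,\mathbf G\nabla u\rangle. \tag{5.2}
$$

In the coordinates $\mathbf G^{-1/2}x$, the operator $\mathcal L_\theta$ is that of (F4). Since $U$ is convex and $\mathbf G\succeq\gamma\mathbf I$,
$$
\|\mathcal L_\theta u\|_2^2\ge\mathbf E\operatorname{tr}\left((\mathbf G\nabla^2u)^2\right)\ge\gamma\,\mathbf E\operatorname{tr}\left(\mathbf G(\nabla^2u)^2\right).
$$
Also, $D:=\mathbf E\langle\nabla u,\mathbf G\nabla u\rangle$ satisfies
$$
D=-\mathbf E[(u-\mathbf Eu)\mathcal L_\theta u]\le(C_PD/\gamma)^{1/2}\|\mathcal L_\theta u\|_2.
$$
The right side of (5.2) is therefore at most $\gamma^{-1}(1+\Gamma+\Gamma C_P)\|\mathcal L_\theta u\|_2^2$.

For $f\in L^2(\pi)$, we have $\mathbf E[f\mathcal L_\theta u]=\sum_m\theta_m\mathbf E[(f-P_mf)\mathcal L_mu]$. Hence
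$$
\left(\mathbf E[f\mathcal L_\theta u]\right)^2\le\frac{1+\Gamma+\Gamma C_P}{\gamma}\,\|\mathcal L_\theta u\|_2^2\sum_m\theta_m\|f-P_mf\|_2^2 .
$$
Letting $\mathcal L_\theta u$ tend to $f-\mathbf Ef$ proves the claim. ∎

### 5.3. Proof of the logistic result

*Proof of Theorem 3.* The second derivative of $\log(1+e^t)$ lies between $e^{-|t|}/4$ and $1/4$. By (F2), $|t_j|\le B+S\log(e/\delta)=\log K$ with probability at least $1-\delta$.

Apply Theorem 4 with $\mathbf W_j=n_ja_ja_j^{\mathsf T}/(4K)$ for the likelihood terms and $\mathbf Q_0/K$ for the quadratic term. This gives $\Sigma\preceq2K\mathbf Q_{\mathrm L}^{-1}$. Since $\nabla^2U\preceq\mathbf Q_{\mathrm L}$, (F3) gives $\Sigma^{-1}\preceq\mathbf Q_{\mathrm L}$.

In coordinates with $\mathbf Q_{\mathrm L}=\mathbf I$, (5.1) holds with $\Gamma=1$, and $C_P\le2K\psi_d$. Lemma 9 gives the lower bound on the gap. The remaining bounds follow from Proposition 5 and (2.2). ∎

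### 5.4. Proof of the polynomial result

Put $z_j=(\langle a_j,x\rangle-\bar t_j)/\sigma_j$ and $h_j(z)=V_j''(\bar t_j+\sigma_jz)$, so that $w_j=\sup_{[-1,1]}h_j$. Condition (2.1) has two immediate consequences. The first is a growth bound,
$$
h_j(z)\le\kappa\max\{1,|z|\}^kw_j. \tag{5.3}
$$
The second is that, for every bounded interval $I$ and every $\varepsilon>0$,
$$
\left|\{z\in I:h_j(z)<\varepsilon\sup\nolimits_Ih_j\}\right|\le(\kappa\varepsilon)^{1/k}|I|. \tag{5.4}
$$

*Proof of Theorem 2(a).* Let $r=\log(2e/\delta)$, and choose $\varepsilon$ with $2r(\kappa\varepsilon)^{1/k}=\delta/2$. By (F2) and (5.4) on $[-r,r]$, we have $\pi(h_j(z_j)<\varepsilon w_j)\le\delta$. Theorem 4 gives $\Sigma\preceq(2/\varepsilon)\mathbf Q_{\mathrm P}^{-1}$, and $2/\varepsilon\le C\log^C(ed)$.

Conversely, (5.3) and (F2) give $\mathbf Eh_j(z_j)\le Cw_j$. Hence $\Sigma^{-1}\preceq C\mathbf Q_{\mathrm P}$ by (F3). ∎

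From now on we use coordinates in which $\mathbf Q_{\mathrm P}=\mathbf I$. Part (a) gives
$$
C^{-1}|a_j|^2\le\sigma_j^2\le C\log^C(ed)\,|a_j|^2. \tag{5.5}
$$
It remains to control the region where the curvature is large.

**Lemma 10** (Regularisation of the tails). *Let $0<\eta\le1/2$ and $\ell=\log(eN/\eta)$. There are convex $C^2$ functions $\tilde V_j$, equal to $V_j$ when $|z_j|\le\ell$, and a number $1\le\Lambda\le C\ell^C$ with the following properties. Write $\tilde U=\sum_j\tilde V_j(\langle a_j,\cdot\rangle)$, $\tilde\pi\propto e^{-\tilde U}$ and $\Phi=U-\tilde U$. Then:*

1. *$\Phi\ge0$, $\ \nabla^2\tilde U\preceq\Lambda\mathbf I$, and $\|\nabla^2U\|_{\mathrm{op}}\le\Lambda(1+\Phi)$;*
2. *$\tilde\pi$ satisfies $\mathrm{LSI}(\Lambda)$;*
3. *$\mathbf Ee^\Phi\le(1-\eta)^{-1}$, and consequently $\pi\le(1-\eta)^{-1}\tilde\pi$.*

*Proof.* Fix $R\ge\ell$, to be chosen in Step 4. The constants $C$ below do not depend on $R$.

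*Step 1: construction.* Let $\chi$ and $\omega$ be the even, continuous functions with the following values, interpolated linearly:

- $\chi=1$ on $[0,R]$, $\chi=\frac12$ on $[2R,4R]$, and $\chi=0$ on $[5R,\infty)$;
- $\omega=0$ on $[0,3R]$, and $\omega=1$ on $[4R,\infty)$.

Put $\varepsilon_0=(\kappa24^k)^{-1}$ and $\beta=\varepsilon_0/144$. Let $\tilde V_j$ agree with $V_j$ for $|z|\le R$ and have second derivative
$$
\tilde V_j''(\bar t_j+\sigma_jz)=\tilde h_j(z):=\chi(z)h_j(z)+\beta w_j\omega(z).
$$
By (5.3), $\nabla^2\tilde U\preceq L\mathbf I$ with $L:=\kappa(5R)^k+1$.

The difference $V_j-\tilde V_j$ equals
$$
\Phi_j(z)=\sigma_j^2\int_0^z(z-s)(h_j-\tilde h_j)(s)\,\mathrm ds.
$$
This is non-negative for $|z|\le3R$.

Now let $z\ge3R$ and $H=\sup_{[-z,z]}h_j\ge w_j$. By (5.4), $h_j\ge\varepsilon_0H$ on $[-z,z]$ outside a set of length $z/12$. This bound therefore holds on a subset of $[2z/3,5z/6]$ of length at least $z/12$. On that subset, $z-s\ge z/6$ and $1-\chi\ge\frac12$. Hence
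$$
\Phi_j(z)\ge\sigma_j^2z^2\left(\frac{\varepsilon_0H}{144}-\frac{\beta w_j}2\right)\ge\frac\beta2\,\sigma_j^2h_j(z).
$$
The case $z\le-3R$ is symmetric. Thus $\Phi\ge0$, and (5.3) and (5.5) give
$$
\|\nabla^2U\|_{\mathrm{op}}\le L+\sum_{j:\,|z_j|\ge3R}|a_j|^2h_j(z_j)\le L+C\Phi .
$$

*Step 2: covariance under tilts.* For $s\in[0,1]$ and $b\in\mathbb R^d$, let
$$
\nu\propto\exp\left(-\tilde U(x)-\tfrac s2|x|^2+\langle b,x\rangle\right).
$$
This is well defined because $\tilde U$ grows quadratically. By (F3), $\operatorname{Cov}\nu\succeq(L+1)^{-1}\mathbf I$. By (5.5) and (F2), each $z_j$ then has density at most $CR^C$ under $\nu$.

For $\varepsilon\le\beta$, the set $\{\tilde h_j<\varepsilon w_j\}$ is contained in $\{|z|\le4R:h_j<2\varepsilon w_j\}$. By (5.4), its length is at most $8R(2\kappa\varepsilon)^{1/k}$. We can thus choose $\varepsilon\ge(CR^C)^{-1}$, independently of $s$ and $b$, so that it has $\nu$-probability at most $\delta$. Theorem 4, applied to $\nu$, gives
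$$
\operatorname{Cov}\nu\preceq K_1\mathbf I,\qquad1\le K_1:=2/\varepsilon\le CR^C. \tag{5.6}
$$

*Step 3: the log-Sobolev inequality.* We use a Gaussian decomposition, as in [6]. Set $s=1/(2K_1)$, let $X\sim\tilde\pi$, and let $Y=X+Z/\sqrt s$ with $Z$ an independent standard Gaussian. Expectations in this step refer to this pair.

The law of $X$ given $Y$ is one of the measures $\nu$, and it is $s$-strongly log-concave. The negative log-density of $Y$ has Hessian $s\mathbf I-s^2\operatorname{Cov}(X\mid Y)\succeq(s/2)\mathbf I$.

Let $f$ be smooth and bounded away from $0$ and $\infty$, and let $F(Y)=\mathbb E[f(X)\mid Y]$. Then $\nabla F=s\operatorname{Cov}(f(X),X\mid Y)$. The distance between two means is at most the $W_2$ distance between the laws, so the transport inequality in (F5) gives
$$
|\nabla F|^2\le2sF\operatorname{Ent}(f\mid Y).
$$
By (F5) for $Y$, $\operatorname{Ent}F\le s^{-1}\mathbb E[|\nabla F|^2/F]\le2\,\mathbb E\operatorname{Ent}(f\mid Y)$. The chain rule for entropy now gives
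$$
\operatorname{Ent}f\le3\,\mathbb E\operatorname{Ent}(f\mid Y)\le\frac3{2s}\,\mathbb E\frac{|\nabla f|^2}f .
$$
This is $\mathrm{LSI}(6K_1)$.

*Step 4: the modified tails have little mass.* Let $\rho=\max_j|z_j|$ and $q(r)=\tilde\pi(\rho\le r)$. Since $\rho$ is convex, $q$ is log-concave by Prékopa's theorem. The measures $\pi$ and $\tilde\pi$ are proportional on $\{\rho\le R\}$. If $\alpha:=2Ne^{2-R}\le1$, then (F2) gives
$$
\log\frac{q(R)}{q(R-1)}\le-\log\pi(\rho\le R-1)\le\alpha .
$$
By concavity, $\log q$ is $\alpha$-Lipschitz on $[R,\infty)$, and hence so is $q$.

By (5.5) and (5.6),
$$
\operatorname{Var}_{\tilde\pi}\rho\le\sum_j\operatorname{Var}_{\tilde\pi}z_j\le v^2:=CNK_1.
$$
Splitting according to whether $\rho$ is within $u$ of its mean under $\tilde\pi$, we obtain
$$
\tilde\pi(\rho>R)\le\inf_{u>0}\left(2\alpha u+\frac{v^2}{u^2}\right)=3(\alpha v)^{2/3}.
$$
This is at most $\eta$ when $R=C_1\ell$, with $C_1$ sufficiently large in terms of $\kappa$ and $k$. Finally,
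$$
\mathbf Ee^\Phi=\int e^{-\tilde U}=\frac{\pi(\rho\le R)}{\tilde\pi(\rho\le R)}\le\frac1{1-\eta},
$$
and $\mathrm d\pi/\mathrm d\tilde\pi=e^{-\Phi}\,\mathbf Ee^\Phi$. ∎

*Proof of Theorem 2(b).* Use Lemma 10 with $\eta=1/2$. Let $g\in C_c^\infty$ with $\mathbf Eg^2=1$, and put $\mu=g^2\pi$ and $H=\mathsf{KL}(\mu\mid\pi)$.

Since $\pi\le2\tilde\pi$, we have $\mathsf{KL}(\mu\mid\tilde\pi)\le H+1$ and $\mathsf{KL}(\pi\mid\tilde\pi)\le1$. The transport inequality for $\tilde\pi$ and the triangle inequality give $W_2^2(\mu,\pi)\le8\Lambda(H+1)$. The last inequality in (F5) then gives $H^2\le32\Lambda(H+1)\mathbf E|\nabla g|^2$, so that
$$
H\le1+64\Lambda\,\mathbf E|\nabla g|^2.
$$

The variational formula for entropy gives $\mathbf E[g^2\Phi]\le H+\log\mathbf Ee^\Phi\le H+1$. By the first property in Lemma 10, (5.1) holds with $\Gamma=64\Lambda^2$.

Part (a) and (F1) give $C_P\le C\log^C(ed)$. The lower bound now follows from Lemma 9, part (a) and (2.2). The upper bound is Proposition 5. ∎

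### 5.5. Proof of the entropy result

We adapt the weighted interpolation of [2, 20] to overlapping subspaces. The triangular map is replaced by a Brenier map, as in transport proofs of Brascamp–Lieb inequalities [5].

*Proof of Theorem 2(c).* Take $\tilde\pi$ from Lemma 10, and normalise $\tilde U$ so that $\tilde\pi=e^{-\tilde U}$. The bound $\pi\le(1-\eta)^{-1}\tilde\pi$ gives the claim on total variation. We may assume that $\gamma:=\gamma_\theta(\mathbf I)>0$. Set $\lambda=\gamma/(2\Lambda^2)$.

Suppose first that $\mathrm d\mu/\mathrm d\tilde\pi$ is smooth and bounded away from $0$ and $\infty$. Let $T$ be the optimal map from $\mu$ to $\tilde\pi$ for the cost $\langle x-y,\mathbf G^{-1}(x-y)\rangle$. In the coordinates $\mathbf G^{-1/2}x$, it is a Brenier map between positive, locally Hölder densities on $\mathbb R^d$, and hence a $C^1$ diffeomorphism [10]. Thus $\mathrm DT=\mathbf G^{1/2}\mathbf A\mathbf G^{-1/2}$, with $\mathbf A(x)$ symmetric and positive definite.

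Write $\xi=T(x)-x$, and define
$$
T_m(x):=x+\lambda\Pi_m\mathbf G^{-1}\xi .
$$
Smoothness and convexity of $\tilde U$ give
$$
\sum_m\theta_m\tilde U(T_m(x))\le(1-\lambda)\tilde U(x)+\lambda\tilde U(T(x))+\frac{\Lambda\lambda^2}2\langle\xi,\mathbf G^{-1}\xi\rangle. \tag{5.7}
$$

Let $\mathbf B_m$ have orthonormal columns, and put $\mathbf C_m=\sqrt\lambda\,\mathbf G^{-1/2}\mathbf B_m$. Then $\mathbf C_m^{\mathsf T}\mathbf C_m\preceq\frac12\mathbf I$ and $\sum_m\theta_m\mathbf C_m\mathbf C_m^{\mathsf T}=\lambda\mathbf I$. The map $T_m$ preserves each fibre $x+E_m$, and its derivative along the fibre is
$$
\mathbf J_m=\mathbf I-\mathbf C_m^{\mathsf T}\mathbf C_m+\mathbf C_m^{\mathsf T}\mathbf A\mathbf C_m\succ0 .
$$
It is therefore injective, with Jacobian $\det\mathbf J_m$.

For a unit eigenvector $v$ of $\mathbf J_m$, the eigenvalue $v^{\mathsf T}\mathbf J_mv$ is a convex combination of $1$ and the eigenvalues of $\mathbf A$. By concavity, its logarithm is at least $v^{\mathsf T}\mathbf C_m^{\mathsf T}(\log\mathbf A)\mathbf C_mv$. Summing over an eigenbasis and over $m$ gives
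$$
\sum_m\theta_m\log\det\mathbf J_m\ge\lambda\log\det\mathbf A. \tag{5.8}
$$

The Lebesgue density of $\mu$ is $e^{-\tilde U(T(x))}\det\mathbf A(x)$. Combining (5.7) and (5.8) with the change-of-variables formula yields
$$
\sum_m\theta_m\mathsf{KL}\left((T_m)_\#\mu\mid\tilde\pi\right)\le(1-\lambda)\mathsf{KL}(\mu\mid\tilde\pi)+\frac{\Lambda\lambda^2}2\int\langle\xi,\mathbf G^{-1}\xi\rangle\,\mathrm d\mu .
$$
By optimality of $T$ and (F5), the integral is at most $W_2^2(\mu,\tilde\pi)/\gamma\le2\Lambda\,\mathsf{KL}(\mu\mid\tilde\pi)/\gamma$. The right side is therefore at most $(1-\lambda/2)\mathsf{KL}(\mu\mid\tilde\pi)$.

By the chain rule, $\mu\tilde P_m$ minimises relative entropy among laws with the same projection onto $E_m^\perp$ as $\mu$. The law $(T_m)_\#\mu$ is one of these. Convexity of relative entropy now gives
$$
\mathsf{KL}(\mu\tilde P^\theta\mid\tilde\pi)\le\left(1-\frac\gamma{4\Lambda^2}\right)\mathsf{KL}(\mu\mid\tilde\pi).
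$$

For a general $\mu$ of finite relative entropy, truncate, mollify and renormalise $\mathrm d\mu/\mathrm d\tilde\pi$. The approximations can be chosen to converge in total variation, with convergent relative entropies. Lower semicontinuity then passes the inequality to the limit. Part (a) and (2.2) replace $\gamma$ by $\gamma_\theta(\Sigma^{-1})$. ∎

## 6. Discussion

In the models considered here, the choice of blocks, linear parameterisation and selection probabilities reduces to a Gaussian problem, up to logarithmic factors. The powers of the logarithm have not been optimised. The results identify polynomial differences between scans, and they do not resolve constant-factor gains such as that for balanced random intercepts in [20].

The results concern the sampler once its scan has been chosen. For logistic models, the surrogate $\mathbf Q_{\mathrm L}$ is known in advance, although the bound $B$ depends on the data. For polynomial models, $\mathbf Q_{\mathrm P}$ and $\tilde\pi$ involve the marginal mean and scale of each predictor. We have not bounded the cost of estimating these, or of constructing the scan in Lemma 8. The spectral gap bounds give fast convergence from warm starts, while the guarantee from arbitrary starts is proved only for the regularised polynomial target.

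Two questions remain. The constant of [20] also governs coordinate ascent variational inference, and it would be useful to know whether that algorithm has an equally accurate Gaussian surrogate. Our proof also uses the decomposition into convex terms in an essential way, and we do not know whether Theorem 2(b) holds for every convex polynomial of bounded degree on $\mathbb R^d$.
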